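# The Limits of Rank Lifting Beyond Homogeneous Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becchetti, Russo and Skorupinski proved that a Gaussian hidden layer with a $q$-homogeneous nonpolynomial activation lifts $m$ points with angular separation $\theta$ to full rank at width $O(m/\theta)$. At width $\widetilde O(m/\theta^{2q+1})$ the lifting is *stable*: it keeps a constant fraction of the least eigenvalue of the population kernel. We determine how far these results extend to other activations.

Our main result is a lower bound. For **every** smooth nonpolynomial activation, there are $m$ unit vectors in $\mathbb R^3$ on which stable rank lifting requires
$$n\ge e^{cm}$$
neurons, where $c>0$ is universal. This order is optimal for the cosine. In terms of the separation, the worst-case width in $\mathbb R^3$ is $\exp(\widetilde\Theta(\theta^{-2/3}))$ for tanh, sigmoid, softplus and SiLU, and $\exp(\widetilde\Theta(\theta^{-1}))$ for GELU and erf. For the last two, at a fixed small angle and in unrestricted dimension, the optimal exponent of $m$ is $\widetilde\Theta(1/\theta)$.

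Exact rank lifting, in contrast, needs no regularity. Every measurable activation that is not almost everywhere a polynomial reaches full rank at a dimension-free width linear in $m$.

## 1 Introduction

When a hidden layer is sampled at random and then frozen, its feature matrix determines what a linear readout can fit [HZS06, RR07]. Full row rank means that all labels can be interpolated, and the least singular value bounds the size of the readout needed to do so.

Let $U\in\mathbb R^{m\times d}$ have unit rows whose pairwise angles lie in $[\theta,\pi-\theta]$. Let $R\in\mathbb R^{d\times n}$ be standard Gaussian, and put
$$Z=\sigma(UR),\qquad K=\tfrac1n\mathbb E[ZZ^\top],\qquad \kappa=\lambda_{\min}(K).$$
Following [DBC+26, BRS26], *exact rank lifting* is the event $\operatorname{rank}Z=m$, and *stable rank lifting* is the event $\lambda_{\min}(ZZ^\top)\ge n\kappa/4$.

Becchetti, Russo and Skorupinski [BRS26] treat positively homogeneous nonpolynomial activations of integer degree $q$, such as sign and ReLU. They obtain exact rank lifting at width $O(m/\theta)$ and stable rank lifting at width $\widetilde O(m/\theta^{2q+1})$. For a fixed activation in this class, both widths are nearly linear in $m$ and polynomial in $1/\theta$. Many common activations, including tanh and GELU, lie outside the class.

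### 1.1 Our Contributions and Techniques

**Question 1.1 (Stable rank lifting).** Does width polynomial in $m$ and $1/\theta$ give stable rank lifting for activations that are not homogeneous?

Smooth activations are known to produce very small eigenvalues [PSG20]. This does not answer the question, because the target $n\kappa/4$ shrinks with $\kappa$. We show that finite layers miss even this relative target, and by an exponential factor.

**Theorem 1.2 (Thms. 3.1 and 3.2, informal).** There is a universal $c>0$ such that, for every smooth nonpolynomial $\sigma$ and every large $m$, some $m$ unit vectors in $\mathbb R^3$ satisfy
$$n\le e^{cm}\quad\Longrightarrow\quad\mathbb P\big(\lambda_{\min}(ZZ^\top)\ge e^{-cm}n\kappa\big)\le e^{-cm}.$$
If $\sigma$ is analytic with polynomial growth in a strip, then for infinitely many $m$ these vectors have separation $\theta\gtrsim m^{-3/2}$.

So Question 1.1 has a negative answer for every such analytic activation. For standard activations we also prove nearly matching upper bounds (Proposition 3.3). The table gives worst-case widths at constant success probability and small $\theta$.

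| Activation | Data | Necessary | Sufficient |
|---|---|---|---|
| cosine | $m$ points, any $\theta>0$ | $e^{cm}$ | $e^{Cm}$ |
| tanh, sigmoid, softplus, SiLU | $\theta$-separated in $\mathbb R^3$ | $\exp(c\theta^{-2/3})$ | $\exp(C\theta^{-2/3}\log\frac1\theta)$ |
| GELU, erf | $\theta$-separated in $\mathbb R^3$ | $\exp(c\theta^{-1})$ | $\exp(C\theta^{-1}\log\frac1\theta)$ |
| GELU, erf | fixed $\theta$, any dimension | $m^{c/(\theta\log(1/\theta))}$, infinitely often | $m^{C/\theta}$ |

**Question 1.3 (Exact rank lifting).** Which activations reach full rank at a dimension-free width linear in $m$?

Polynomials do not, since their rank is at most polynomial in $d$, while separated sets can be exponentially large. They turn out to be the only exceptions.

**Theorem 1.4 (Thm. 4.1, informal).** If $\sigma$ is measurable and not almost everywhere a polynomial, then $O_\sigma(m\theta^{-3}\log(2/\theta))$ neurons give exact rank lifting. If $\sigma$ is also analytic outside a bounded interval, then $O_\sigma(m/\theta)$ neurons suffice.

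The second bound is the rate of [BRS26]. It covers clipped ReLUs, finite quantizers and the Cantor function, among others.

**Exact versus stable rank lifting.** In [BRS26] the two notions are separated by letting the activation vary: $t_+^q$ needs width $e^{\Omega(q)}$ for stability. Our separation holds for a single bounded, monotone, Lipschitz activation. For tanh, $m$ neurons give full rank almost surely, while stability can require $e^{cm}$.

**Proof overview: stable rank lifting.** We place the data on a short arc of a small circle and test $ZZ^\top$ against a divided difference that annihilates polynomials of degree below $\lfloor m/2\rfloor$. The resulting function of the weight $g$ vanishes to high order at the origin, so it is very small when $\|g\|\le\varepsilon\sqrt m$. We bound both its energy on that ball and $\kappa$ in terms of the same moment of the Hermite spectrum of $\sigma$. This moment cancels in the ratio, which makes the constant universal. Stability therefore needs a weight outside the ball, and such weights are exponentially rare.

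**Proof overview: exact rank lifting.** As in [BRS26], we bound the probability that one column escapes a given subspace. A local polynomial test reduces the problem to activations that agree almost everywhere with one of countably many polynomials. The pieces can be arbitrary measurable sets, so there may be no chambers or facets to cross. We replace a facet crossing by a move along a stable matching of the real line, and show that this move often changes the piece of exactly one coordinate.

### 1.2 Related Work

**Minimum eigenvalues.** Panigrahi, Shetty and Goyal [PSG20] study gradient Gram matrices. They prove eigenvalue lower bounds at polynomial width for activations with a kink, and superpolynomially small eigenvalues for tanh on low-dimensional data. Song [Son26] determines the worst-case population eigenvalue of the ReLU derivative kernel. Ming and Yu [MY26] study the ill-conditioning of Fourier and tanh features. These results concern the size of the eigenvalues, whereas ours concern the width needed to attain the population value.

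**Lower bounds for random features.** The closest lower bound is due to Avron et al. [AKM+17]. They show that $\Omega(m/\lambda)$ Fourier features can be necessary to approximate a regularized Gaussian kernel matrix $K+\lambda I$ spectrally, and they identify undersampled large frequencies as the cause. Rare large weights also drive the example of [BRS26] and our proofs. Our bound has no ridge term, refutes the weaker requirement on $\lambda_{\min}$ alone, and holds for all smooth activations. We know of no earlier bound exponential in $m$ for this question. Clustered data are familiar from the flat limit of kernel matrices [BU21], and our upper bound for the cosine follows the leverage-score approach of [EMM20].

**Nonpolynomial activations.** Nonpolynomiality characterizes universal approximation [LLPS93], and Theorem 1.4 is a quantitative counterpart for interpolation. Almost sure full rank for analytic activations is well known; see, for example, [Hol21]. The subspace-escape reduction and the pairing of adjacent regions are taken from [BRS26, DBC+26]. We also use the self-correction argument of Rubinfeld and Sudan [RS96] and a continuous version of greedy stable matching [HPPS09].

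## 2 Setup and Assumptions

**Data.** The rows $u_i$ of $U$ are unit vectors and $G=UU^\top$. Without homogeneity, unit length is an assumption rather than a normalization. We write $\gamma$ and $\varphi$ for the standard Gaussian measure and density, $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$, and $|A|$ for Lebesgue measure. Throughout, $g\sim\mathcal N(0,I_d)$.

**Assumption 2.1 (Projective separation).** For some $\theta\in(0,\pi/2]$, we have $|G_{ij}|\le\cos\theta$ for all $i\ne j$. We then call $U$ *$\theta$-separated*.

**Population kernel.** For $\sigma\in L^2(\gamma)$, let $a_N$ be the square of its $N$-th orthonormal Hermite coefficient. We use the standard identities (see [DFS16])
$$K=\sum_{N\ge0}a_NG^{\circ N},\qquad \|\sigma^{(l)}\|_\gamma^2=\sum_{N\ge l}a_NN(N-1)\cdots(N-l+1).\tag{1}$$
The entrywise powers $G^{\circ N}$ are positive semidefinite and tend to $I$. Hence $\kappa>0$ whenever $\sigma$ is nonpolynomial.

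**Activation functions.** The next two assumptions are used only for stable rank lifting.

**Assumption 2.2 (Smooth activations).** The function $\sigma$ is $C^\infty$ and not a polynomial, and it lies in $L^2(\gamma)$ together with all its derivatives.

**Assumption 2.3 (Order $b$).** The activation is smooth and lies in $L^4(\gamma)$. For some $b\in(0,1]$ and $c,C>0$,

- (U) $a_N\le e^{-cN^b}$ for all large $N$;
- (L) $a_N\ge e^{-CN^b}$ for all large $N$ of one parity.

We put $\beta=2b/(1+b)$.

**Lemma 2.4.** The activations tanh, sigmoid, softplus and SiLU have order $1/2$, so $\beta=2/3$. GELU and erf have order $1$, so $\beta=1$. Every $\sigma$ that extends holomorphically, with polynomial growth, to a strip around $\mathbb R$ satisfies (U) with $b=1/2$.

The proof is in Appendix A. Our lower bounds use the following notion.

**Definition 2.5.** The dataset $U$ is *$T$-unstable* if, for every $n\le e^T$,
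$$\mathbb P\big(\lambda_{\min}(ZZ^\top)\ge e^{-T}n\kappa\big)\le e^{-T}.$$

## 3 Stable Rank Lifting

**Theorem 3.1 (Exponential lower bound).** There are universal constants $c,m_0>0$ with the following property. For every $\sigma$ satisfying Assumption 2.2 and every $m\ge m_0$, some projectively separated set of $m$ unit vectors in $\mathbb R^3$ is $cm$-unstable.

**Theorem 3.2 (Dependence on the angle).** Let $\sigma$ satisfy Assumption 2.2. The constants below depend only on $\sigma$.

1. Under (U), there are arbitrarily small $\theta$ for which some $\theta$-separated set of $\Theta(\theta^{-\beta})$ points in $\mathbb R^3$ is $c\theta^{-\beta}$-unstable. Under (U) and (L), this holds for all small $\theta$.
2. If $\sigma$ has order $1$, then for every small $\theta$ and infinitely many $m$, some $\theta$-separated set of $m$ points is $\frac{c\log m}{\theta\log(1/\theta)}$-unstable.

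The following upper bounds, proved in Appendix A, complete the table in Section 1.1. For its middle rows, note that $m=O(\theta^{-2})$ in $\mathbb R^3$.

**Proposition 3.3 (Upper bounds).** For $\theta$-separated data in any dimension, stable rank lifting holds with probability at least $1-\delta$ in each of these cases:

1. $\sigma$ has order $b$ and $n\ge(2m)^{C_\sigma\theta^{-\beta}}\log(m/\delta)$;
2. $\sigma=\cos$ and $n\ge e^{Cm}\log(m/\delta)$.

Both lower bounds rest on one criterion.

**Lemma 3.4.** Suppose that for some $\rho>0$ and some $v\in\mathbb R^m$ with $\|v\|\ge1$,
$$\mathbb E\big[\langle v,\sigma(Ug)\rangle^2\mathbf 1_{\|g\|\le\rho}\big]\le\tfrac12e^{-2T}\kappa\qquad\text{and}\qquad2^{d/2}e^{-\rho^2/4}\le\tfrac12e^{-2T}.$$
Then $U$ is $T$-unstable.

*Proof.* Since $\mathbb Ee^{\|g\|^2/4}=2^{d/2}$, the probability that one of the $n\le e^T$ weights has norm above $\rho$ is at most $e^{-T}/2$. If none does, then
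$$\lambda_{\min}(ZZ^\top)\le\sum_j\langle v,\sigma(Ug_j)\rangle^2\mathbf 1_{\|g_j\|\le\rho}.$$
By Markov's inequality, this sum reaches $e^{-T}n\kappa$ with probability at most $e^{-T}/2$. ∎

We also need a Taylor estimate. Let $\sigma_k$ be $\sigma$ minus its Taylor polynomial of degree $k-1$ at $0$, and let $\|f\|_\rho=\|f\mathbf 1_{[-\rho,\rho]}\|_\gamma$. For $0\le l<k$,
$$\sigma_k^{(l)}(x)=\int_0^x\frac{(x-y)^{k-l-1}}{(k-l-1)!}\sigma^{(k)}(y)\,dy.$$
Apply Young's convolution inequality on $[0,\rho]$ and on $[-\rho,0]$, where $\varphi$ varies by a factor of at most $e^{\rho^2/2}$. This gives
$$\|\sigma_k^{(l)}\|_\rho\le e^{\rho^2/4}\frac{\rho^{k-l}}{(k-l)!}\|\sigma^{(k)}\|_\gamma.\tag{2}$$

**The dataset.** Let $m\ge2$, $p=m-1$ and $k=\lfloor m/2\rfloor$, so that $p/2\le k\le p$ and $m\le3k$. Define
$$M=\sum_{N\ge k}a_NN^p.$$
By (1) and Assumption 2.2, $0<M<\infty$. Choose any integer $N_*\ge k$ with
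$$\sum_{k\le N\le N_*}a_NN^p\ge M/2,\tag{3}$$
and put $h=(mN_*)^{-1/2}$. The data are
$$u_i=u(ih),\quad i=0,\dots,p,\qquad\text{where }u(\psi)=\tfrac1{\sqrt2}(1,\cos\psi,\sin\psi).$$
All inner products are nonnegative. Since $ph\le\sqrt3$, we have $\|u_i-u_j\|=\sqrt2\sin(|i-j|h/2)\ge h/3$ for $i\ne j$. So the data are $(h/3)$-separated.

**Lemma 3.5 (Population eigenvalue).** There is a universal $c_1>0$ such that $\kappa\ge\frac12M(c_1h^2p)^p$.

*Proof.* By (1) and (3), it suffices to show $G^{\circ N}\succeq(c_1h^2Np)^pI$ for $k\le N\le N_*$. Fix a unit vector $v$ and let $P(z)=\sum_iv_iz^i$. Since $G_{ij}=\cos^2((i-j)h/2)$, the binomial theorem gives
$$v^\top G^{\circ N}v=\sum_{|j|\le N}\omega_j|P(e^{\mathrm ijh})|^2,\qquad\omega_j=4^{-N}\binom{2N}{N+j}\ge\frac{e^{-2j^2/N}}{2\sqrt N}.$$
The last inequality follows from the usual entropy lower bound for binomial coefficients.

Let $s=\lfloor\sqrt{N/k}\rfloor$, so that $s\ge1$ and $s\ge\frac12\sqrt{N/p}$. We have $sm\le2N+1$. Indeed, for $s=1$ this follows from $m\le2k+1$, and for $s\ge2$ from $N\ge2sk$.

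We can therefore choose $sm$ consecutive integers $j\in[-N,N]$ with $|j|\le sm/2$. Each has $2j^2/N\le m^2/(2k)\le2m$. Split them into $s$ arithmetic progressions of step $s$ and length $m$.

Let $z_0,\dots,z_p$ be the points $e^{\mathrm ijh}$ along one progression. Since $hsm\le\sqrt3$, we have $|z_l-z_{l'}|\ge\frac2\pi hs|l-l'|$. The coefficients of a product of $p$ factors $z-z_l$ have $\ell_1$-norm at most $2^p$. Lagrange interpolation now gives
$$1\le\|v\|_1\le\max_l|P(z_l)|\sum_{l=0}^p\frac{2^p}{(2hs/\pi)^p\,l!\,(p-l)!}\le\max_l|P(z_l)|\Big(\frac{2\pi e}{hsp}\Big)^p.$$
Keeping one term from each progression, we obtain
$$v^\top G^{\circ N}v\ge\frac{se^{-2m}}{2\sqrt N}\Big(\frac{hsp}{2\pi e}\Big)^{2p}\ge\frac{e^{-2m}}{4\sqrt p}\Big(\frac{h^2Np}{16\pi^2e^2}\Big)^p\ge(c_1h^2Np)^p.\qquad∎$$

**Lemma 3.6 (Energy on a ball).** There are a universal $C_1$ and a vector $v$ with $\|v\|\ge1$ such that, for $0<\varepsilon\le1$ and $\rho=\varepsilon\sqrt p$,
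$$\mathbb E\big[\langle v,\sigma(Ug)\rangle^2\mathbf 1_{\|g\|\le\rho}\big]\le M(C_1\varepsilon h^2p)^p.$$

*Proof.* Let $v$ be the coefficient vector of
$$Q(z)=(z-1)^{m-2k}\prod_{|l|<k}(z-e^{\mathrm ilh}).$$
This polynomial is real and monic of degree $p$, so $\|v\|\ge1$. It vanishes at $e^{\mathrm ijh}$ for $|j|<k$. For $|j|\ge k$, pairing the factors $l$ and $-l$ gives $|Q(e^{\mathrm ijh})|\le|hj|^p$.

A polynomial of degree below $k$ in $\langle u(\psi),g\rangle$ contains only frequencies $|j|<k$ in $\psi$. Hence
$$\langle v,\sigma(Ug)\rangle=\sum_iv_if_g(ih),\qquad f_g(\psi)=\sigma_k(\langle u(\psi),g\rangle).$$
Rotating $g$ about the first axis preserves its law and its norm, and translates $f_g$. Averaging over these rotations and applying Parseval's identity gives
$$\mathbb E\big[\langle v,\sigma(Ug)\rangle^2\mathbf 1_{\|g\|\le\rho}\big]\le h^{2p}\,\mathbb E\big[f_g^{(p)}(0)^2\mathbf 1_{\|g\|\le\rho}\big].\tag{4}$$

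When $\|g\|\le\rho$, the function $\psi\mapsto\langle u(\psi),g\rangle$ and all its derivatives are bounded by $\rho$. A set of size $p$ has at most $\binom plp^{p-l}$ partitions into $l$ blocks. By Faà di Bruno's formula and the triangle inequality,
$$\mathbb E\big[f_g^{(p)}(0)^2\mathbf 1_{\|g\|\le\rho}\big]^{1/2}\le\sum_{l=1}^p\binom plA_l,\qquad A_l=p^{p-l}\rho^l\|\sigma_k^{(l)}\|_\rho.$$

For $l\ge k$, identity (1) gives $\|\sigma^{(l)}\|_\gamma^2\le Mk^{l-p}$, and so
$$A_l\le p^{p-l}\rho^l\|\sigma^{(l)}\|_\gamma\le\sqrt M\,p^{p/2}\varepsilon^l(p/k)^{(p-l)/2}\le\sqrt M(2\varepsilon p)^{p/2}.$$
For $l<k$, estimate (2) and the case $l=k$ give
$$A_l\le e^{\rho^2/4}\frac{p^{k-l}}{(k-l)!}\cdot p^{p-k}\rho^k\|\sigma^{(k)}\|_\gamma\le e^{5p/4}\sqrt M(2\varepsilon p)^{p/2}.$$
Summing over $l$ and substituting in (4) proves the lemma with $C_1=8e^{5/2}$. ∎

*Proof of Theorem 3.1.* Take $\varepsilon=\min\{1,c_1/(eC_1)\}$. By Lemmas 3.5 and 3.6, the energy on the ball of radius $\varepsilon\sqrt p$ is at most $2e^{-p}\kappa$. Lemma 3.4 then applies with $d=3$ and $T=\varepsilon^2m/10$, once $m$ exceeds a universal constant. ∎

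*Proof of Theorem 3.2, part 1.* It remains to bound $N_*$. For fixed $\alpha,C>0$, call $N_0$ *good* if $a_{N_0}>0$ and
$$a_N\le a_{N_0}\exp(CN_0^b-\alpha N^b)\qquad\text{for all }N\ge N_0.$$
Under (U), the sequence $a_Ne^{\alpha N^b}$ tends to zero for small $\alpha$ and has infinitely many positive terms. Each of its tails attains a maximum, so infinitely many indices are good. Under (U) and (L), with suitable $\alpha$ and $C$, all large indices of one parity are good.

Let $N_0$ be good and large, and set $m=\lfloor N_0^b\rfloor$, so that $k\le N_0$. Choose an integer $A\ge1$ such that $\alpha x^b-C-\log x\ge1+2\log x$ for all $x\ge A$. For $N=xN_0>AN_0$,
$$\frac{a_NN^p}{a_{N_0}N_0^p}\le\exp\big(-N_0^b(\alpha x^b-C-\log x)\big)\le e^{-N_0^b}x^{-2}.$$
These ratios sum to at most $N_0e^{-N_0^b}\le1$. Thus $N_*=AN_0$ satisfies (3).

The dataset is $cm$-unstable, and it is $\theta$-separated for $\theta=\frac13A^{-1/2}N_0^{-(1+b)/2}$. This gives $m=\Theta(\theta^{-\beta})$. Under (L), consecutive values of $\theta$ obtained in this way have bounded ratio, so all small $\theta$ are covered. ∎

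*Proof of Theorem 3.2, part 2.* Let $\lambda=\lfloor1/(12\theta)\rfloor$ and let $d$ be large in terms of $\theta$. Put
$$D=\lambda d,\qquad m=1+\binom{D+d}{d}\le(6\lambda)^d\le6^D.$$
Let $N\in\{12D,12D+1\}$ have the parity in (L). The spherical harmonics of degree $N$ on $S^{d-1}$ form a space of dimension
$$H\ge\binom{N+d-2}{d-2}\ge(12\lambda)^{d-2}\ge16m.$$
Let $\Phi(u)\in\mathbb R^H$ list an orthonormal basis of this space, divided by $\sqrt H$. Then $\mathbb E\,\Phi(u)\Phi(u)^\top=I/H$ for uniform $u$. By the addition theorem, $\langle\Phi(u),\Phi(u')\rangle=P_N(\langle u,u'\rangle)$, where $P_N$ is the Gegenbauer polynomial with $P_N(1)=1$.

*Choice of data.* Sample $2m$ independent uniform points. Discard a point $u$ if either of the following holds.

- The projection of $\Phi(u)$ on the span of the other $2m-1$ feature vectors has squared norm above $1/2$. By Markov's inequality, this has probability at most $4m/H\le1/4$.
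- Another point lies within angle $\theta$ of $\pm u$. The two caps have total measure at most $\sin^{d-1}\theta$, so this has probability at most $2m\theta^{d-1}\le1/4$.

In some outcome at least $m$ points remain, and we keep $m$ of them. They are $\theta$-separated. For unit $v$ they satisfy $\|\sum_iv_i\Phi(u_i)\|^2\ge\frac12\max_iv_i^2\ge\frac1{2m}$.

*Population eigenvalue.* The recurrence
$$tP_j=\frac{j+d-2}{2j+d-2}P_{j+1}+\frac{j}{2j+d-2}P_{j-1}$$
shows that $t^N$ is a nonnegative combination of the $P_j$, with coefficient at least $2^{-N}$ on $P_N$. Each $P_j$ is a positive semidefinite kernel. Hence $\kappa\ge a_N2^{-N}/(2m)\ge e^{-CD}$, where $C$ depends only on $\sigma$.

*Energy on a ball.* By the choice of $m$, some unit vector $v$ satisfies $\sum_iv_if(u_i)=0$ for every polynomial $f$ of degree at most $D$. Therefore $\langle v,\sigma(Ug)\rangle=\langle v,\sigma_D(Ug)\rangle$.

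From (1) and (U) we get $\|\sigma^{(D)}\|_\gamma^2\le C^DD!$. For $\rho=\varepsilon\sqrt D$ with $\varepsilon\le1$, Cauchy–Schwarz and (2) give
$$\mathbb E\big[\langle v,\sigma(Ug)\rangle^2\mathbf 1_{\|g\|\le\rho}\big]\le m\|\sigma_D\|_\rho^2\le me^{\rho^2/2}\frac{C^D\rho^{2D}}{D!}\le(C'\varepsilon^2)^D.$$
Fix $\varepsilon=\varepsilon(\sigma)$ so that this is at most $e^{-D}\kappa$.

For small $\theta$ we have $\lambda\ge4/\varepsilon^2$, and so $2^{d/2}e^{-\rho^2/4}\le e^{-\varepsilon^2D/8}$. Lemma 3.4 applies with $T=\varepsilon^2D/20$. Finally, $D\ge\lambda\log m/\log(6\lambda)$, and letting $d\to\infty$ gives infinitely many $m$. ∎

**Remark 3.7.** Theorem 3.1 uses only $m-1$ derivatives of $\sigma$. So the $e^{\Omega(q)}$ bound that [BRS26] prove for $t_+^q$ extends, with $q+1$ data points, to every nonpolynomial $C^q$ activation whose derivatives of order at most $q$ lie in $L^2(\gamma)$. This includes bounded activations.

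## 4 Exact Rank Lifting

**Theorem 4.1 (Exact rank lifting).** Let $\sigma$ be a Borel function that is not almost everywhere equal to a polynomial. There is a constant $C_\sigma$ such that, for every $\theta$-separated $U$,
$$n\ge C_\sigma\frac{\log(2/\theta)}{\theta^3}\Big(m+\log\frac1\delta\Big)\quad\Longrightarrow\quad\mathbb P(\operatorname{rank}Z=m)\ge1-\delta.$$
If $\sigma$ is real analytic outside a bounded interval, the factor $\theta^{-3}\log(2/\theta)$ can be replaced by $\theta^{-1}$.

We bound from below the probability that a column violates a fixed linear relation. After dropping zero coefficients, the relation is $F(g)=0$, where
$$F(g)=\sum_{i=1}^kv_i\sigma(X_i),\qquad X_i=\langle u_i,g\rangle,\quad v_i\ne0.$$

Distinct polynomials agree at finitely many points. So at most countably many polynomials $P_1,P_2,\dots$ agree with $\sigma$ on sets of positive measure. Define the *label* $\ell(x)$ to be the least $j$ with $\sigma(x)=P_j(x)$, or $\infty$ if there is none.

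**Lemma 4.2 (Polynomial pieces).** For almost every $g$ with $F(g)=0$, all labels $\ell(X_i)$ are finite.

The next lemma is our substitute for crossing a facet. Both lemmas are proved in Appendix B.

**Lemma 4.3 (Stable matching).** Let $\ell:\mathbb R\to\mathbb N$ be a step function with finitely many jumps. There is a Lebesgue-measure-preserving involution $\iota$ of a Borel subset of $\mathbb R$, with $\ell(\iota(x))\ne\ell(x)$, that has the following properties. Put $t(x)=|\iota(x)-x|$, with $t=\infty$ at unmatched points, and put $B_\epsilon=\{t\le\epsilon\}$.

1. For $x,y$ outside a finite set, $\ell(x)\ne\ell(y)$ implies $\min\{t(x),t(y)\}\le|x-y|$.
2. The function $\epsilon\mapsto|B_\epsilon|$ is finite and continuous, and vanishes at $0$.
3. Suppose two labels each occupy measure at least $\mu>0$ in $[-H,H]$, where $H\ge1$. Put $\nu=\mu/(16H)$. For every $\epsilon\in(0,1]$, some interval $I\subseteq[-H,H]$ of length at most $\epsilon$ has $|B_\epsilon\cap I|\ge\nu\epsilon$.

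Call $\mathcal C\subseteq\mathbb N^k$ a *code* if no two of its words differ in exactly one position. The main estimate is independent of both $k$ and $d$.

**Proposition 4.4 (Escape from codes).** Let $\ell:\mathbb R\to\mathbb N$ be Borel and not almost everywhere constant. There is $c_\ell>0$ such that, for all $\theta$-separated $u_1,\dots,u_k$ and every code $\mathcal C$, the event $\mathcal E=\{(\ell(X_i))_{i\le k}\notin\mathcal C\}$ satisfies
$$\gamma(\mathcal E)\ge\frac{c_\ell\,\theta^3}{\log(2/\theta)}.$$
If $\ell$ is almost everywhere constant on each side of a bounded interval, then $\gamma(\mathcal E)\ge c_\ell\theta$.

*Proof.* We may assume $\theta\le1$. Choose $H\ge1$ and $\mu>0$ such that two labels each occupy measure at least $2\mu$ in $[-H,H]$. In the second case, let $[-H,H]$ also contain the given interval.

Changing $\ell$ on a set of Gaussian measure $\zeta$ changes $\gamma(\mathcal E)$ by at most $k\zeta$. So it suffices to prove the bounds for step functions as in Lemma 4.3(3), with constants depending only on $H$ and $\mu$. In the second case we may assume that all jumps lie in $[-H,H]$.

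Write $t_i=t(X_i)$ and $[x\pm y]=[x-y,x+y]$. We repeatedly use the bound
$$e^{-3/2}\le\frac{\varphi(g+yu_i)}{\varphi(g)}\le e^{3/2}\qquad\text{when }|y|\le1\text{ and }|yX_i|\le1.\tag{5}$$

*Pairing.* On $\{t_i<\infty\}$, the map $\Psi_ig=g+(\iota(X_i)-X_i)u_i$ is an involution that preserves Lebesgue measure and $t_i$. Let $\Omega_i$ be the set of $g$ such that

- $t_i\le1$ and $t_i|X_i|\le1$;
- $t_j>t_i$ for all $j\ne i$, both at $g$ and at $\Psi_ig$.

The sets $\Omega_i$ are pairwise disjoint, and so are the sets $\Psi_i\Omega_i$.

The map $\Psi_i$ moves each $X_j$ by at most $t_i$. By Lemma 4.3(1), for almost every $g\in\Omega_i$ the words at $g$ and $\Psi_ig$ differ in position $i$ only. So one of the two points lies in $\mathcal E$. By (5), $\gamma(\Omega_i)\le\gamma(\Omega_i\cap\mathcal E)+e^{3/2}\gamma(\Psi_i\Omega_i\cap\mathcal E)$. Summing over $i$ gives
$$\gamma(\mathcal E)\ge\tfrac16\sum_i\gamma(\Omega_i).\tag{6}$$

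*The case of jumps in $[-H,H]$.* By Lemma 4.3, we can choose $\epsilon\le1/(H+1)$ with $|B_\epsilon|=\nu\theta/((H+1)k)$. Every point of $B_\epsilon$ is within $\epsilon$ of a jump, so $B_\epsilon\subseteq[-H-1,H+1]$.

Given $X_i\in B_\epsilon$, every other coordinate has density at most $1/\theta$, both at $g$ and at $\Psi_ig$. The conditional probability that one of them lies in $B_\epsilon$ is at most $2k|B_\epsilon|/\theta\le1/2$. Thus $\gamma(\Omega_i)\ge\frac12\varphi(H+1)|B_\epsilon|$, and (6) gives $\gamma(\mathcal E)\ge c\theta$.

*The general case.* Now $B_\epsilon$ may lie mostly far out in the tails, so we localize. Put
$$\alpha=\frac{\varphi(H)}6,\qquad r=\frac{\alpha\theta}k,\qquad\rho_0=\frac{\theta r}2,\qquad\epsilon_0=\frac{\theta^2r}{16},\qquad s_{ij}=\sqrt{1-G_{ij}^2}.$$
For $i\ne j$, separation gives $s_{ij}\ge2\theta/\pi$ and $(1-|G_{ij}|)/s_{ij}\ge\tan(\theta/2)$. Therefore
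$$4\epsilon_0\le\rho_0s_{ij}\le r(1-|G_{ij}|).\tag{7}$$

Fix an integer $J\ge1/\nu$ with $2^J\alpha^2\theta^3/(600J)>7$ and $J=O(\log(2/\theta))$. Let $\eta=1/(4J)$, and define
$$D_i(\rho)=\Big\{g:\ t_i\le\epsilon_0,\ \ |X_i|\le\frac1r,\ \ \sum_{j\ne i}\big|B_{t_i}\cap[X_j\pm\rho s_{ij}]\big|\le\eta\epsilon_0\Big\}.$$
The function $S(\rho)=\sum_i\gamma(D_i(\rho))$ is nonincreasing. We bound it on both sides and then compare it with the sum in (6).

*Step 1: $S(\rho_0)\ge\alpha^2\theta^3/(600J)$.* By Lemma 4.3(3), some interval $I\subseteq[-H,H]$ of length $r$ has $|B_{\epsilon_0}\cap I|\ge\nu\epsilon_0$. Let $\mathcal G$ be the event that some $X_j$ lies in $I$ and all $|X_i|\le1/(2r)$. The Bonferroni and Chebyshev inequalities give
$$\gamma(\mathcal G)\ge k\varphi(H)r-k^2r^2/\theta-4kr^2\ge\alpha^2\theta.$$

For $g\in\mathcal G$, continuity gives $\epsilon\le\epsilon_0$ with $\sum_j|B_\epsilon\cap[X_j\pm r]|=\eta\epsilon_0$. Suppose that $|y|\le r$ and $X_i+y\in B_\epsilon$. By (7),
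$$[X_j+yG_{ij}\pm\rho_0s_{ij}]\subseteq[X_j\pm r]\qquad\text{for all }j\ne i,$$
and so $g+yu_i\in D_i(\rho_0)$. Such pairs $(i,y)$ have total measure $\eta\epsilon_0$. Using (5),
$$2rS(\rho_0)=\sum_i\int_{-r}^r\!\int\mathbf 1_{D_i(\rho_0)}(g+yu_i)\,\varphi(g+yu_i)\,dg\,dy\ge e^{-3/2}\eta\epsilon_0\,\gamma(\mathcal G).$$
This proves the claimed bound.

*Step 2: $S(\rho_0/2)\le7$.* Fix any $g$, and let $Y_i$ be the set of $|y|\le\epsilon_0$ with $g+yu_i\in D_i(\rho_0/2)$. Take $y\in Y_i$ and put $\epsilon=t(X_i+y)$. By (7), the windows that define $D_i(\rho_0/2)$ at $g+yu_i$ contain $[X_j\pm\epsilon_0]$. Adding the term $j=i$, we get
$$\sum_j\big|B_\epsilon\cap[X_j\pm\epsilon_0]\big|\le\eta\epsilon_0+2\epsilon_0\le3\epsilon_0.$$
By continuity, this also holds at the supremum of these $\epsilon$ over all $i$ and all $y\in Y_i$. Hence $\sum_i|Y_i|\le3\epsilon_0$. Integrating as in Step 1 gives $2\epsilon_0S(\rho_0/2)\le3e^{3/2}\epsilon_0$.

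*Step 3: removing collisions.* Put $\Delta=\rho_0/(2J)$. By Steps 1 and 2 and the choice of $J$, the function $S$ cannot double at each of the $J$ steps of length $\Delta$ from $\rho_0$ down to $\rho_0/2$. So some $\rho\in[\rho_0/2+\Delta,\rho_0]$ satisfies $S(\rho-\Delta)\le2S(\rho)$.

The set $D_i(\rho)\setminus\Omega_i$ is covered by the sets
$$A=\{g\in D_i(\rho):X_j+z\in B_{t_i}\},\qquad j\ne i,\quad z\in\{0,\ (\iota(X_i)-X_i)G_{ij}\}.$$
In both cases $z$ depends only on $X_i$, and $|z|\le\epsilon_0$.

Fix one such set, and let $w=(u_j-G_{ij}u_i)/s_{ij}$, a unit vector orthogonal to $u_i$. Translation by $yw$ fixes $X_i$, moves $X_j$ by $ys_{ij}$, and moves each $X_l$ by at most $|y|s_{il}$. For $|y|\le\Delta$, it therefore maps $D_i(\rho)$ into $D_i(\rho-\Delta)$.

Since $\cosh\ge1$ and $\Delta\le1$, every $g$ satisfies $\int_{-\Delta}^\Delta\varphi(g+yw)\,dy\ge\Delta\varphi(g)$. Integrating over $A$ and changing variables yields
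$$\gamma(A)\le\frac1{\Delta s_{ij}}\int_{D_i(\rho-\Delta)}\big|B_{t_i}\cap[X_j+z\pm\Delta s_{ij}]\big|\,d\gamma.$$
By (7) and $J\ge2$, this window lies in $[X_j\pm(\rho-\Delta)s_{ij}]$, and $\Delta s_{ij}\ge2\epsilon_0/J$. Summing over $j$ and both values of $z$ gives
$$\gamma(D_i(\rho)\setminus\Omega_i)\le\eta J\,\gamma(D_i(\rho-\Delta))=\tfrac14\gamma(D_i(\rho-\Delta)).$$
Therefore
$$\sum_i\gamma(\Omega_i)\ge S(\rho)-\tfrac14S(\rho-\Delta)\ge\tfrac12S(\rho_0).$$
Step 1 and (6) complete the proof. ∎

*Proof of Theorem 4.1.* If $\{\ell=\infty\}$ has positive measure, Lemma 4.2 gives $\mathbb P(F\ne0)\ge\gamma(\ell=\infty)$. This is a positive constant depending only on $\sigma$.

Otherwise $\ell$ is almost everywhere finite. It is not almost everywhere constant, because $\sigma$ is nonpolynomial. Let $\mathcal C$ be the set of words $(j_1,\dots,j_k)$ for which the polynomial $\sum_iv_iP_{j_i}(\langle u_i,\cdot\rangle)$ vanishes identically. This is a code, since the $P_j$ are distinct and each $v_i$ is nonzero.

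There are countably many words, and a nonzero polynomial vanishes only on a null set. Hence $F\ne0$ almost everywhere on $\mathcal E$, and Proposition 4.4 bounds $\mathbb P(F\ne0)$ from below. If $\sigma$ is analytic on both tails, the identity theorem makes it a single polynomial on each, so the second bound of that proposition applies.

In every case, a column escapes each proper subspace of $\mathbb R^m$ with probability at least $p_0$, where $p_0=c_\sigma\theta^3/\log(2/\theta)$ or $p_0=c_\sigma\theta$, respectively.

We conclude as in [BRS26]. Reveal the columns in order, and call a step successful if the rank increases or is already $m$. Each step succeeds with conditional probability at least $p_0$, so the number $Y$ of successes has $\mathbb E2^{-Y}\le(1-p_0/2)^n$. Thus
$$\mathbb P(\operatorname{rank}Z<m)\le2^me^{-np_0/2},$$
which is at most $\delta$ for $n\ge2(m+\log(1/\delta))/p_0$. ∎

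**Remark 4.5.** For analytic nonpolynomial $\sigma$, all labels are infinite, so $n=m$ suffices almost surely. The factor $\theta^{-1}$ in the second bound is necessary already for two inputs and the sign activation [BRS26]. We do not know whether $\theta^{-1}$ suffices for every measurable nonpolynomial activation.

## Appendix A Omitted Content from Sections 2 and 3

### A.1 Orders of standard activations

*Proof of Lemma 2.4.* For each listed activation, the first or second derivative equals $\int_0^\infty w(\xi)\cos(\xi t)\,d\xi$, with $w$ as follows.

| Derivative | $w(\xi)$ |
|---|---|
| tanh′ | $\xi/\sinh(\pi\xi/2)$ |
| sigmoid′ = softplus″ | $\xi/\sinh(\pi\xi)$ |
| SiLU″ | $\pi\xi^2\cosh(\pi\xi)/\sinh^2(\pi\xi)$ |
| erf′ | $(2/\pi)e^{-\xi^2/4}$ |
| GELU″ | $(1+\xi^2)e^{-\xi^2/2}/\pi$ |

Each $w$ is positive and bounded, and equals $e^{-\Theta(\xi^{2b})}$ at infinity for the stated $b$.

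The $N$-th Hermite coefficient of $\cos(\xi t)$ is zero for odd $N$, and equals $(-1)^{N/2}\xi^Ne^{-\xi^2/2}/\sqrt{N!}$ for even $N$. Its absolute value is $\Theta(N^{-1/4})$ times the density of a chi variable $\chi_{N+1}$. So the even coefficients of the derivative have size $\Theta(N^{-1/4})\,\mathbb Ew(\chi_{N+1})$.

This size is $e^{-\Theta(N^b)}$, because $\chi_{N+1}\in[\sqrt N/2,2\sqrt N]$ except with probability $e^{-cN}$. Passing from the derivative to $\sigma$ shifts the index and changes the coefficients by polynomial factors.

For the last claim, Cauchy's estimate gives $\|\sigma^{(l)}\|_\gamma\le C\,l!\,\tau^{-l}$ for some $\tau>0$. By (1), $a_N(N/2)^l\le C^2(l/\tau)^{2l}$ for $l\le N/2$. Taking $l=\lfloor\tau\sqrt N/2\rfloor$ gives $a_N\le C^22^{-l}$ for large $N$. ∎

### A.2 Upper bounds on the stable width

*Proof of Proposition 3.3.* Let $\tau(g)=\|K^{-1/2}\sigma(Ug)\|^2$ and $B=2\,\mathbb E\tau^2$. Consider
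$$Y=K^{-1/2}\sigma(Ug)\sigma(Ug)^\top K^{-1/2}\mathbf 1_{\tau\le B}.$$
We have $0\preceq Y\preceq BI$. Also $\mathbb EY\succeq I/2$, since $\mathbb E[\tau\mathbf 1_{\tau>B}]\le1/2$.

The matrix Chernoff bound [Tro15, Thm. 5.1.1] gives $\mathbb P(\lambda_{\min}(\sum_jY_j)\le\mu/2)\le me^{-\mu/(8B)}$ for independent copies $Y_j$, where $\mu=n\lambda_{\min}(\mathbb EY)$. So $ZZ^\top\succeq nK/4$ with probability at least $1-\delta$ once $n\ge32\,\mathbb E\tau^2\log(m/\delta)$. It remains to bound $\mathbb E\tau^2$.

*Part 1.* Since $\mathbb E\tau^2\le C_\sigma m^2/\kappa^2$, it suffices to prove $\log(1/\kappa)\le C_\sigma\theta^{-\beta}\log(2m)$. We may assume that $\theta$ is small.

Choose an even integer $L\in[\theta^{2\beta-2},3\theta^{2\beta-2}]$, and put
$$y=\theta\sqrt L\in[\theta^\beta,1],\qquad D=\lceil4\log(2m)/y\rceil.$$
Let (L) hold for $N_1,N_1+2,\dots$. With $T_D$ the Chebyshev polynomial, define
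$$P(t)=t^{N_1}\,\frac{T_D(e^{y^2/2}t^L)}{T_D(e^{y^2/2})}=\sum_Np_Nt^N.$$
Then $P(1)=1$ and $|p_N|\le5^D$.

We have $\cos^L\theta\le e^{-y^2/2}$ and $T_D(e^{y^2/2})\ge\frac12e^{Dy/2}\ge2m$. Hence $|P(G_{ij})|\le1/(2m)$ for $i\ne j$. By diagonal dominance and (1),
$$\tfrac12I\preceq\sum_Np_NG^{\circ N}\preceq\Big(\max_{p_N\ne0}\frac{|p_N|}{a_N}\Big)K.$$
Thus $\log(1/\kappa)=O(D+(DL)^b)$. This is $O(\theta^{-\beta}\log(2m))$, because $(2-\beta)b=\beta$.

*Part 2.* By restricting to the span of the data, assume $d\le m$. Each function $F=\langle v,\cos(U\cdot)\rangle$ is a sum of $s=2m$ complex exponentials, and $\tau(x)=\sup_{v\ne0}F(x)^2/\mathbb EF^2$.

Turán's first main theorem [Tur84] states the following. If $f(j)=\sum_{l=1}^sb_lz_l^j$ with all $|z_l|\ge1$, then for every integer $L\ge0$,
$$|f(0)|\le\Big(\frac{2e(L+s)}s\Big)^s\max_{L<j\le L+s}|f(j)|.$$
Let $A=2+\lceil\|x\|/\sqrt m\rceil$ and $z\sim\mathcal N(0,I/2)$. Apply the theorem to $f(j)=F(x+j(z-x)/(sA))$ with $L=s(A-1)$.

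Each of the $s$ evaluation points is Gaussian, with mean of norm at most $\sqrt m$ and covariance $\varsigma I$ for some $\varsigma\in[1/8,1/2]$. Its density is therefore at most $8^{m/2}e^m\varphi\le8^m\varphi$. Squaring and averaging over $z$ gives
$$\tau(x)\le2m\,8^m(2eA)^{4m}.$$
Since $\mathbb E\|g\|^{8m}\le(9m)^{4m}$, we conclude that $\mathbb E\tau^2\le e^{Cm}$. ∎

## Appendix B Omitted Content from Section 4

### B.1 Polynomial pieces

*Proof of Lemma 4.2.* Suppose that $A=\{F=0,\ \ell(X_1)=\infty\}$ has positive measure; the other indices are symmetric. Let $g_0$ be a density point of $A$, and put $x_0=\langle u_1,g_0\rangle$ and $f(x)=\sigma(x_0+\epsilon x)$. Below, $o(1)$ refers to $\epsilon\to0$.

Set $w_1=u_1$. For $j\ge2$, choose $w_j\perp u_j$ with $\langle w_j,u_1\rangle=1$. For $z\perp u_1$, consider the $2^k$ points
$$g_0+\epsilon\Big(xu_1+z+h\sum_{j\in S}w_j\Big),\qquad S\subseteq\{1,\dots,k\}.$$
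In the alternating sum of $F$ over these points, every term with $j\ge2$ cancels. What remains is $v_1\Delta_h^kf(x)$, where $\Delta_h$ is the forward difference.

For $(x,h,z)$ in a fixed bounded set, all these points lie in $A$, apart from a set of measure $o(1)$. This has two consequences.

- We have $\Delta_h^kf(x)=0$ on $[-k-5,k+5]^2$ outside a set of measure $o(1)$.
- We have $\ell(x_0+\epsilon x)=\infty$ on $[-1,1]$ outside a set of measure $o(1)$.

We now self-correct $f$, following [RS96]. Put $c_j=(-1)^{j+1}\binom kj$ and $S_h(x)=\sum_{j=1}^kc_jf(x+jh)$. The equation $\Delta_h^kf(x)=0$ is the same as $f(x)=S_h(x)$.

Fix $|x|\le2$, and let $h,h'$ be independent and uniform in $[-1,1]$. The pairs $(x+jh,h')$ and $(x+jh',h)$ have bounded densities. So with probability $1-o(1)$, uniformly in $x$,
$$S_h(x)=\sum_{i,j=1}^kc_ic_jf(x+jh+ih')=S_{h'}(x).$$
Hence $S_h(x)$ equals its median $\tilde f(x)$ with probability $1-o(1)$. The function $\tilde f$ is measurable and equals $f$ on $[-2,2]$ outside a set of measure $o(1)$.

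The function $\tilde f$ is also bounded. Indeed, for large $B$, the set where $|f|>B$ has small measure in $[-k-2,k+2]$. So every $x$ admits an $h$ with $\tilde f(x)=S_h(x)$ and $|f(x+jh)|\le B$ for $1\le j\le k$.

Next fix $x$ and $y$ with $x,x+ky\in[-2,2]$, and take $h,h'$ independent and uniform in $[-\frac1{k+1},\frac1{k+1}]$. With probability $1-o(1)$, uniformly in $x$ and $y$, we have both

- $\tilde f(x+iy)=S_{h+ih'}(x+iy)$ for $0\le i\le k$;
- $\Delta^k_{y+jh'}f(x+jh)=0$ for $1\le j\le k$.

For small $\epsilon$, it follows that
$$\Delta_y^k\tilde f(x)=\sum_{j=1}^kc_j\Delta^k_{y+jh'}f(x+jh)=0.$$
Dividing by $y^k$ and letting $y\to0$ shows that the $k$-th distributional derivative of $\tilde f$ vanishes on $(-1,1)$. So $\tilde f$ is almost everywhere a polynomial there.

Thus $\sigma$ agrees with a polynomial on a subset of $\{\ell=\infty\}$ of positive measure. That polynomial is one of the $P_j$, which contradicts the definition of $\ell$. ∎

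### B.2 The stable matching

*Proof of Lemma 4.3.* We match points greedily by increasing distance $s$. At time $s$, the unmatched set is a finite union of open intervals, each with one label. At time $0$, these are the intervals between the jumps.

We maintain the invariant that consecutive intervals with different labels are separated by a gap of length at least $s$. Call such a gap *active* if its length is exactly $s$. As $s$ grows, both ends of every active gap recede at speed $1/2$ and are matched to each other. When an interval vanishes, its two gaps merge into one of length at least $s$, so the invariant persists.

Only finitely many intervals vanish and finitely many gaps become active. Between these events, the matching consists of finitely many reflections. After discarding finitely many points, we obtain a measure-preserving involution $\iota$, and $t(x)$ is the time at which $x$ is matched.

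For part 1, suppose that $t(x),t(y)>s$ and $\ell(x)\ne\ell(y)$. At time $s$, a gap of length at least $s$ lies strictly between $x$ and $y$, so $|x-y|>s$. Taking $s=|x-y|$ proves the claim.

Part 2 holds because the number of active gaps is bounded, so $|B_\epsilon|$ grows at a bounded rate.

For part 3, split $[-H,H]$ into $\lceil4H/\epsilon\rceil\le8H/\epsilon$ equal cells. Their length lies in $[\epsilon/4,\epsilon/2]$. Suppose that every cell meets $B_\epsilon$ in measure less than $\nu\epsilon$. Since $\nu<1/4$, every cell has a part of positive measure outside $B_\epsilon$.

By part 1, these parts carry a single label almost everywhere across any two neighbouring cells. So one label covers almost all of $[-H,H]\setminus B_\epsilon$, while $|B_\epsilon\cap[-H,H]|<8H\nu=\mu/2$. This contradicts the hypothesis that two labels each occupy measure at least $\mu$. ∎
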